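\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A determinant formula gives the entropy of neural populations with arbitrarily correlated common input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Common input to threshold neurons is a standard explanation of correlated firing, but the resulting entropy has been calculated only for special correlation structures. Here, we determine it up to universal constants for every input correlation matrix and every population size. For heterogeneous firing probabilities, it is the logarithm of the sum of the square roots of all principal minors of the matrix, and no tuning of the thresholds gains more than a constant factor. Equivalently, the population carries as much information as a linear Gaussian channel whose noise solves a self-consistent equation. In this form, the law extends to all log-concave inputs and to noisy neurons. It yields a necessary and sufficient condition for extensive entropy, scaling exponents for power-law spectra, and a spectral formula for temporal correlations. We also bound the specific heat by the largest eigenvalue of the input.
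\end{abstract}

\maketitle

How the entropy of a neural population grows with its size is a basic question about the neural code \cite{Schneidman,Roudi}. A natural setting for it is the Dichotomized Gaussian (DG), in which neurons threshold correlated Gaussian inputs \cite{Cox,Macke09}. Macke, Opper and Bethge \cite{MOB} solved this model for identical neurons with identical correlations, and found an extensive entropy and a diverging specific heat. They left a rigorous treatment of heterogeneous and temporal correlations open. Without symmetry, the entropy is a sum over $2^n$ Gaussian orthant probabilities.

The same quantity is the information gained by a Bayesian perceptron. It is at most of order $d\log(en/d)$ for inputs of rank $d$ \cite{HKS}, it can be bounded through metric entropy for identically distributed observations \cite{HO}, and its limit is known for input weights with independent random entries \cite{Barbier}. For quantized stationary processes, there are upper bounds \cite{Tamir} and approximations \cite{Magland}. We know of no earlier estimate which has the right order for all correlation matrices.

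Here, we provide one. Let $\Lambda$ be the correlation matrix of the inputs, let $\Lambda_R$ be its principal submatrices, with $\det\Lambda_\emptyset=1$, and set
\begin{equation}
W(t)=\sum_{R\subseteq\{1,\dots,n\}}t^{|R|}\sqrt{\det\Lambda_R}.
\end{equation}
We show that the entropy $S$ of the DG, and its average $\bar S$ over uniformly distributed firing probabilities, satisfy
\begin{equation}
\frac{1}{2e}\log W(1)\;\le\;\bar S\;\le\;\sup_{\text{thresholds}}S\;\le\;e\log W(1)
\label{eq:main}
\end{equation}
for every $n$ and every $\Lambda$. The function $W$ is the Wills functional of the zonotope spanned by the neurons' weight vectors. Mourtada \cite{Mourtada} showed that Wills functionals govern a different problem, the universal coding of real-valued Gaussian data. We then extend the result to narrow distributions of thresholds, non-Gaussian inputs and noisy spike generation. Finally, we derive the scaling of the entropy with population size and a bound on the heat capacity.

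\paragraph{The model admits any input correlations.}
We consider $n$ binary neurons. Their inputs $U=(U_1,\dots,U_n)$ have zero means, unit variances and correlation matrix $\Lambda$, which may be singular. Neuron $i$ spikes ($X_i=1$) if
\[
U_i+\sigma_i\xi_i>\theta_i .
\]
Here $\theta_i$ is its threshold and $\sigma_i\in[0,1]$ its noise level. The $\xi_i$ are independent of $U$ and of each other, with logistic cumulative distribution function (cdf) $\ell(x)=1/(1+e^{-x})$. Their variance is $\pi^2/3$. The DG is the case of Gaussian $U$ and $\sigma=0$, where any private Gaussian noise is included in $\Lambda$. Its firing probabilities are $\mu_i=\Phi(-\theta_i)$, with $\Phi$ and $\phi$ the standard Gaussian cdf and density.

For given thresholds, we write $\I(\theta)$ for the mutual information $I(U;X)$. If $\sigma=0$, this is the entropy $S(\theta)$ of $X$. In a \emph{heterogeneous} population, the thresholds are drawn independently from densities $f_i$ and then held fixed. A bar denotes the average over this draw, so the randomness of the thresholds is not itself counted as entropy. Logarithms are natural. We write $H$, $h$ and $\eta$ for discrete, differential and binary entropy, and $\asymp$ for equality up to constant factors.

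\paragraph{A linear channel with self-consistent noise serves as a reference.}
A dithered quantizer with infinitely many equally spaced levels is equivalent to a channel with additive noise \cite{Zamir}. We seek a comparable channel for neurons which have only one threshold each. Let $Y=U+V^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector and $V=\diag(v_i)$ has positive entries. Define
\begin{equation}
J(v)=\log\det(\Id+V^{-1}\Lambda)=\log\sum_R\frac{\det\Lambda_R}{\prod_{i\in R}v_i},
\qquad
p_i(v)=-\frac{\partial J}{\partial\log v_i}=\big[\Lambda(\Lambda+V)^{-1}\big]_{ii}.
\label{eq:J}
\end{equation}
The sum shows that $0<p_i<1$, and that $J$ is convex in the variables $\log v_i$. Since Gaussians maximize entropy at given covariance, $I(U;Y)\le J(v)/2$. The best linear estimate of $U$ from $Y$ has error covariance
\begin{equation}
C=V-V(\Lambda+V)^{-1}V\preceq V,\qquad C_{ii}=p_iv_i .
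\label{eq:C}
\end{equation}
We choose the noise variances to solve
\begin{equation}
v_i=\max\{\sigma_i,\,p_i(v)\}.
\label{eq:self}
\end{equation}
These are the optimality conditions for
\begin{equation}
M=\min_{v_i\ge\sigma_i,\ v_i>0}\Big[J(v)+\sum_i(v_i-\sigma_i)\Big].
\label{eq:M}
\end{equation}
The objective is strictly convex in the $\log v_i$, and diverges if any $v_i$ tends to $0$ or $\infty$. Thus \eqref{eq:self} has a unique positive solution, which can be found by convex optimization. For $\sigma=0$, it is a regularized form of the $\ell_1$ weights of Lewis \cite{Lewis}, which Ball used to estimate volumes of zonoids \cite{Ball91}.

From now on, $v$, $p$ and $J$ refer to this solution, and we call $D=\sum_ip_i$ the effective dimension. Applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $V^{-1}\Lambda$, and using $v_i-\sigma_i\le p_i$, we obtain
\begin{equation}
D\le J\le M\le 2J .
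\label{eq:DJM}
\end{equation}

Let $\R$ be a random set whose probabilities are proportional to the terms of the sum in \eqref{eq:J}. It contains $i$ with probability $p_i$, and
\begin{equation}
\E\log\det\Lambda_{\R}=J+\sum_ip_i\log v_i-H(\R),
\qquad
\sum_ip_i\log\frac1{p_i}\le H(\R)\le\sum_ip_i\log\frac e{p_i}.
\label{eq:R}
\end{equation}
The identity is the definition of $H(\R)$, and the upper bound follows from $H(\R)\le\sum_i\eta(p_i)$. The lower bound and its proof are due to Anari, Oveis Gharan and Vinzant \cite{AOV}. The function
\[
G(z)=\E\prod_{i\in\R}z_i=e^{-J}\det\big(\Id+\Lambda^{1/2}\diag(z_i/v_i)\Lambda^{1/2}\big)
\]
is log-concave for $z\ge0$. The variables $Z_i=1_{i\in\R}/p_i$ have mean one, so Jensen's inequality gives $0\ge\E\log G(Z)$. Keeping only the term of $G(Z)$ which belongs to the realized set gives $0\ge-H(\R)-\sum_ip_i\log p_i$.

We also need a standard property of submodular set functions $g$ with $g(\emptyset)=0$. The increments $g_i=g(\{1,\dots,i\})-g(\{1,\dots,i-1\})$ sum to $g(\{1,\dots,n\})$ and satisfy
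\begin{equation}
g(T)\ge\sum_{i\in T}g_i\qquad\text{for all }T .
\label{eq:sub}
\end{equation}
Joint entropies are submodular, and so are the logarithms of the principal minors of a positive definite matrix.

\begin{lemma}\label{lem:W}
Let $\sigma=0$. For $t>0$ and $0<s\le1$,
\[
\tfrac12J+D\log t\le\log W(t)\le\tfrac12J+\tfrac12t^2D,
\qquad
\log W(st)\ge s\log W(t).
\]
In particular, $J/2\le\log W(1)\le J$.
\end{lemma}

\begin{proof}
Now $v_i=p_i$. The Gibbs variational principle and \eqref{eq:R} give
\[
\log W(t)\ge H(\R)+D\log t+\tfrac12\E\log\det\Lambda_{\R}\ge D\log t+\tfrac12J .
\]
By Cauchy--Schwarz, $W(t)^2\le e^J\prod_i(1+t^2v_i)\le e^{J+t^2D}$.

For the last inequality, let $W_T$ be the sum $W$ restricted to subsets of $T$. Draw $\R^*$ with probabilities proportional to the terms of $W(t)$. The variational principle gives
\[
\log W_T(t)\ge g(T):=H(\R^*\cap T)+\E\big[|\R^*\cap T|\log t+\tfrac12\log\det\Lambda_{\R^*\cap T}\big],
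\]
with equality for the full set. The function $g$ is submodular. If $T$ contains each index independently with probability $s$, then $W(st)=\E W_T(t)$. By Jensen's inequality and \eqref{eq:sub}, $\log W(st)\ge\E g(T)\ge s\log W(t)$.
\end{proof}

\paragraph{Principal minors determine the entropy of the DG.}
We want to know how much an observer of the spikes learns about the input. Let $U'$ be a second, conditionally independent draw from the posterior distribution of $U$ given $(\theta,X)$. For the DG, we measure the decoding error by
\[
\varepsilon=\sum_i\varepsilon_i,\qquad\varepsilon_i=\E|\Phi(U_i)-\Phi(U_i')| .
\]

\begin{theorem}\label{thm:DG}
Consider a DG with any correlation matrix $\Lambda$.

(a) For every vector of thresholds,
\[
\tfrac15\sum_ip_i^2e^{-\theta_i^2}\le S(\theta)\le\tfrac12J+D\le\log W(e).
\]

(b) If the firing probabilities are independent and uniform on $(0,1)$, then
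\[
\bar S\ge\log W\big(\tfrac1{2e}\big)\ge\tfrac12J-D\log(2e),
\qquad
\tfrac1{40}D\le\varepsilon\le6D .
\]
\end{theorem}

Together with Lemma \ref{lem:W}, this gives \eqref{eq:main}. It also gives $|\bar S-J/2|\le1.7D$. Hence $\bar S\sim J/2$, including the prefactor, whenever the information per effective dimension, $J/D$, diverges.

The lower bound in (b) starts from a variant of the Hellinger bound of Haussler and Opper \cite{HO}. It holds for all inputs and noise levels. Define
\[
d_i(u,u')=1-\int f_i(\theta_i)\sum_{x=0,1}\sqrt{P(X_i=x\,|\,U_i=u,\theta_i)\,P(X_i=x\,|\,U_i=u',\theta_i)}\;\dd\theta_i .
\]
For $\sigma_i=0$, this is the probability that $\theta_i$ falls between $u$ and $u'$.

\begin{lemma}\label{lem:rep}
In every heterogeneous population, $\bar\I\ge I(U;U')+\sum_i\E\, d_i(U_i,U_i')$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $U$. Let the data $z=(\theta,x)$ have likelihood $\rho(z|u)$ and marginal density $\rho(z)$. Since $\theta$ is independent of $U$, we have $\bar\I=\E\log[\rho(z|U)/\rho(z)]$, and likewise with $U'$ in place of $U$. The likelihood factorizes over neurons, so
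\[
r(u,u'):=\int\sqrt{\rho(z|u)\rho(z|u')}\,\dd z=\prod_i\big(1-d_i(u_i,u_i')\big).
\]
The triple $(U,U',z)$ has law $P(\dd u)P(\dd u')\,\rho(z|u)\rho(z|u')/\rho(z)\,\dd z$. Compare it with the law under which $u$ and $u'$ are independent draws from $P$, and $z$ has density $\sqrt{\rho(z|u)\rho(z|u')}/r$ (any density if $r=0$). The Kullback--Leibler (KL) divergence of the first law from the second is $\bar\I+\E\log r$. Discarding $z$ can only decrease it, and leaves $I(U;U')$. Finally, $-\log r\ge\sum_id_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DG}]
(a) Given $Y$, the input is Gaussian with some mean $m$ and covariance $C$. Here $C_{ii}=p_i^2$, and $m_i$ is a centred Gaussian of variance $1-p_i^2$. Put $z_i=(\theta_i-m_i)/p_i$. A Gaussian integral gives, for $a>0$,
\begin{equation}
\E e^{-az_i^2}=\frac{p_i}{\sqrt{\tau}}\,e^{-a\theta_i^2/\tau},\qquad\tau=p_i^2+2a(1-p_i^2).
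\label{eq:gauss}
\end{equation}

Comparing the planar Gaussian measure of a square with that of its inscribed disc shows that $4\Phi(z)\Phi(-z)\le e^{-z^2/2}$. Together with $\eta(x)\le2\log2\,\sqrt{x(1-x)}$, this gives $\eta(\Phi(z))\le e^{-z^2/4}\log2$. By \eqref{eq:gauss} with $a=1/4$, we have $H(X_i|Y)\le\sqrt2\,p_i\log2\le p_i$. Therefore
\[
S(\theta)\le I(U;Y)+\sum_iH(X_i|Y)\le\tfrac12J+D,
\]
which is at most $\log W(e)$ by Lemma \ref{lem:W}.

For the lower bound, let $\delta=\E[U|X,Y]-m$. Apply the variational formula for the KL divergence to the test function $\delta^\top V^{-1}(u-m)$. As $C\preceq V$, the divergence of the law of $U$ given $(X,Y)$ from its law given $Y$ is at least $\frac12\delta^\top V^{-1}\delta$. Hence $S\ge I(U;X|Y)\ge\frac12\sum_i\E\delta_i^2/p_i$. By Jensen's inequality and \eqref{eq:gauss} with $a=1$,
\[
\E\delta_i^2\ge\E\big(\E[U_i|X_i,Y]-m_i\big)^2
=p_i^2\,\E\frac{\phi(z_i)^2}{\Phi(z_i)\Phi(-z_i)}
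\ge\frac{2p_i^2}{\pi}\,\E e^{-z_i^2}
\ge\frac{\sqrt2}{\pi}\,p_i^3e^{-\theta_i^2}.
\]
The claim follows because $1/(\pi\sqrt2)>1/5$.

(b) The thresholds are standard Gaussian, so $d_i(u,u')=|\Phi(u)-\Phi(u')|$. Lemma \ref{lem:rep} reads $I(U;U')\le\bar S-\varepsilon$. Fix a set $R$ with $\det\Lambda_R>0$. By a change of variables, the vector $(\Phi(U_i))_{i\in R}$ has differential entropy $\frac12\log\det\Lambda_R$. The Laplace density maximizes entropy at given mean absolute value, so $h(\Phi(U_i)|U')\le\log(2e\varepsilon_i)$. Subadditivity now gives $I(U;U')\ge\frac12\log\det\Lambda_R-\sum_{i\in R}\log(2e\varepsilon_i)$. Thus, for every $R$,
\[
\sqrt{\det\Lambda_R}\le e^{\bar S-\varepsilon}\prod_{i\in R}2e\varepsilon_i .
\]
We multiply by $t^{|R|}$, sum over $R$, and use $\prod_i(1+2et\varepsilon_i)\le e^{2et\varepsilon}$. This yields
\begin{equation}
\log W(t)\le\bar S+(2et-1)\,\varepsilon\qquad\text{for all }t>0 .
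\label{eq:key}
\end{equation}
At $t=1/(2e)$, the unknown decoding error cancels. With Lemma \ref{lem:W}, this proves the bounds on $\bar S$.

To find $\varepsilon$, insert $\log W(t)\ge J/2+D\log t$ and $\bar S\le J/2+D$ into \eqref{eq:key}, and take $t=D/(2e\varepsilon)$. The ratio $x=\varepsilon/D$ then satisfies $x-\log x\le3+\log2$, which forces $1/40\le x\le6$.
\end{proof}

Some heterogeneity is necessary for \eqref{eq:main}. If all neurons have the same input and the same threshold, the entropy is at most one bit, whereas $W(1)=1+n$. We show next that an arbitrarily small fixed spread of the thresholds is enough.

\paragraph{The same law holds for log-concave inputs and noisy neurons.}
The log-concave distributions include the Gaussians, the uniform distributions on convex bodies, and all linear mixtures of independent Laplace or exponential sources. Such inputs can have higher-order correlations of their own. Nevertheless, their second-order correlations fix the information up to a constant.

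\begin{theorem}\label{thm:gen}
Consider a heterogeneous population with any $\Lambda$ and any noise levels $\sigma_i\in[0,1]$.

(a) If $f_i\le B$ for all $i$, then for every input distribution, $\bar\I\le\frac12J+2BD\le(\frac12+2B)J$.

(b) Let $U$ be log-concave. Suppose that for each $i$ there is an interval $A_i$ on which $f_i\ge b>0$, and for which $P(U_i\in A_i)\ge q>0$. Then $\bar\I\ge c\,b\,q^6J$, where $c>0$ is universal.

(c) For all $t>0$, the probability that $|\I(\theta)-\bar\I|\ge t$ is at most $2\exp[-t^2/(2\bar\I+t)]$.
\end{theorem}

We use three facts about log-concave distributions. The class is closed under taking marginals and under multiplication by log-concave functions. A log-concave density on the line with standard deviation $s$ is at most $1/s$ \cite{LV}. Finally, there is a universal $L$ such that every log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $L^k/\sqrt{\det\Sigma}$. This is the slicing theorem of Klartag and Lehec \cite{KL}, in its equivalent form for densities \cite{Ball88,BM}. Gaussian inputs do not require it, since they satisfy the bound with $L=(2\pi)^{-1/2}$. We put $\kappa=2\pi eL^2\ge e$.

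\begin{proof}[Proof of Theorem \ref{thm:gen}]
(a) Put $k=\pi/\sqrt3$. For a cdf $G$ with standard deviation $s$, integration by parts and Cauchy--Schwarz give the known bound \cite{Klein}
\[
\int\eta(G(x))\,\dd x=\int_0^1G^{-1}(y)\logit(y)\,\dd y\le ks,
\]
with equality for logistic distributions. The neurons are independent given $U$, so
\[
\I(\theta)\le I(U;Y)+I(U;X|Y)\le\tfrac12J+\sum_i\big[H(X_i|Y)-H(X_i|U_i)\big].
\]
The $i$th bracket is nonnegative and depends only on $\theta_i$. Its average is therefore at most $B$ times its integral over $\theta_i$. The integral of $H(X_i|U_i)$ is $k^2\sigma_i$. By \eqref{eq:C}, the conditional variance of $U_i+\sigma_i\xi_i$ given $Y$ has mean at most $p_iv_i+k^2\sigma_i^2$. The averaged bracket is thus at most
\[
Bk\Big(\sqrt{p_iv_i+k^2\sigma_i^2}-k\sigma_i\Big).
\]
This is at most $Bkp_i$ if $v_i=p_i$, and at most $Bp_i/2$ if $v_i=\sigma_i$. Since $k<2$, part (a) follows.

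(b) Let $\nu$ be the posterior of $U$ given $(\theta,X)$, and let $P$ be the prior, so that $\bar\I=\E\,\KL(\nu\|P)$. The likelihood is log-concave in $u$, hence $\nu$ is log-concave. Let $s_i>0$ be the standard deviation of $U_i$ under $\nu$. Define $\psi_i(s)=\min(s,s^2/\sigma_i)$, which is $s$ if $\sigma_i=0$.

\emph{A narrow posterior has a large divergence.} Suppose that $\det\Lambda_R>0$. The marginal of $P$ on $R$ has density at most $L^{|R|}/\sqrt{\det\Lambda_R}$. The marginal of $\nu$ has entropy at most $\frac12\sum_{i\in R}\log(2\pi es_i^2)$. Therefore
\begin{equation}
2\,\KL(\nu\|P)\ge\log\det\Lambda_R-\sum_{i\in R}\log(\kappa s_i^2).
\label{eq:cell}
\end{equation}
Let $g_i$ be the increments of the submodular function $g(T)=\E\log\det\Lambda_{\R\cap T}$, and put $\beta_i=g_i-p_i\log(p_iv_i/e)$. These numbers do not depend on $\nu$, and \eqref{eq:R} gives $\sum_i\beta_i\ge J$. For any set $T$, we apply \eqref{eq:cell} to $\R\cap T$, average over $\R$, and use \eqref{eq:sub}:
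\[
2\,\KL(\nu\|P)\ge\sum_{i\in T}\big(\beta_i-p_i\log y_i\big),\qquad y_i=\frac{e\kappa s_i^2}{p_iv_i}.
\]
From $\log y\le y/e$ and $v_i\ge\sigma_i$, we get $p_i\log y_i\le\kappa s_i^2/\sigma_i$. From $\log y\le2\sqrt y/e$ and $v_i\ge p_i$, we get $p_i\log y_i\le2\sqrt{\kappa/e}\,s_i\le\kappa s_i$. Hence
\begin{equation}
\sum_{i\in T}\beta_i\le2\,\KL(\nu\|P)+\kappa\sum_{i\in T}\psi_i(s_i)\qquad\text{for every }T .
\label{eq:narrow}
\end{equation}

\emph{A broad posterior makes $d_i$ large.} We claim that, for $u,u'\in A_i$ and $\Delta=|u-u'|$,
\begin{equation}
d_i(u,u')\ge\frac{bq}{200}\,\psi_i(\Delta).
\label{eq:hell}
\end{equation}
For $\sigma_i=0$, we have $d_i\ge b\Delta$. For $\sigma_i>0$, consider the thresholds in $A_i$ within distance $\sigma_i$ of the segment between $u$ and $u'$. The density of $U_i$ is at most $1$, so $A_i$ has length at least $q$. These thresholds therefore fill a length of at least $\max\{\Delta,\min(\sigma_i,q)\}\ge q\max(\Delta,\sigma_i)$. Since $\ell'\ge1/10$ on $[-2,2]$, the spike probabilities at $u$ and $u'$ differ by at least $\min(1,\Delta/\sigma_i)/10$ for each such threshold. For any two probabilities $a$ and $a'$,
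\[
1-\sqrt{aa'}-\sqrt{(1-a)(1-a')}\ge\tfrac12(a-a')^2 .
\]
Integrating against $f_i\ge b$ proves \eqref{eq:hell}.

Call neuron $i$ \emph{active} if $\nu(U_i\in A_i)\ge q/2$. This posterior mass has mean at least $q$, so each neuron is active with probability at least $q/2$. The posterior density of $U_i$ is at most $1/s_i$. For an active neuron, two independent posterior draws therefore both lie in $A_i$, and are at least $qs_i/8$ apart, with probability at least $(q/2)(q/2-q/4)=q^2/8$. The function $\psi_i$ is increasing, and $\psi_i(as)\ge a^2\psi_i(s)$ for $0\le a\le1$. By \eqref{eq:hell}, every active neuron satisfies
\begin{equation}
\E\big[d_i(U_i,U_i')\,\big|\,\theta,X\big]\ge c_1\psi_i(s_i),\qquad c_1=\frac{bq^5}{200\cdot8\cdot64}.
\label{eq:broad}
\end{equation}

\emph{Combining the two bounds.} In \eqref{eq:narrow}, let $T$ be the set of active neurons with $\beta_i>0$. Taking expectations, and using \eqref{eq:broad} and Lemma \ref{lem:rep}, we find
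\[
\frac q2\,J\le\frac q2\sum_i\max(\beta_i,0)\le2\bar\I+\frac\kappa{c_1}\sum_i\E\,d_i\le\Big(2+\frac\kappa{c_1}\Big)\bar\I .
\]
As $bq\le b|A_i|\le1$, we have $c_1\le1$, and part (b) follows.

(c) Let $\I_i=I(U;X_{-i})$ be the information without neuron $i$, which does not depend on $\theta_i$. The difference $\I-\I_i=H(X_i|X_{-i})-H(X_i|U)$ lies in $[0,1]$. By the chain rule,
\[
\sum_i(\I-\I_i)\le\sum_i\big[H(X_i|X_1,\dots,X_{i-1})-H(X_i|U)\big]=\I .
\]
Every nonnegative function of independent variables with these two properties satisfies the stated tail bound \cite{BLM}.
\end{proof}

For the DG, take any cube of threshold vectors with fixed side length and bounded coordinates, for instance all populations with firing probabilities between $0.09$ and $0.11$. Theorems \ref{thm:DG} and \ref{thm:gen} give $S(\theta)\asymp\log W(1)$ on the whole cube, apart from a fraction of its volume which is exponentially small in $J$. The constants depend on neither $n$ nor $\Lambda$.

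Theorem \ref{thm:gen} also gives the DG a maximum entropy property. Among all inputs with correlation matrix $\Lambda$, the Gaussian yields the largest $\bar S$ up to a constant factor, and so does any log-concave input which overlaps the thresholds as in (b). Log-concavity cannot simply be dropped: there are $n$ uncorrelated inputs with values $\pm1$ which take at most $2n$ joint values, and these have $S\le\log(2n)$ although $J\asymp n$.

The usual approximation of mutual information by Fisher information \cite{Brunel} corresponds to taking $v_i$ proportional to $\sigma_i$, and it diverges as the noise vanishes. Equation \eqref{eq:self} corrects it at all noise levels by preventing $v_i$ from falling below $p_i$.

\paragraph{The input spectrum decides whether the entropy is extensive.}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Lambda$. Consider any sequence of DGs whose firing probabilities, random or not, stay away from $0$ and $1$. Then
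\begin{equation}
S=o(n)\quad\Longleftrightarrow\quad\#\{k:\lambda_k>\delta\}=o(n)\ \text{ for every }\delta>0 .
\end{equation}
To see this, note that Theorem \ref{thm:DG}(a) bounds $S$ below by a multiple of $D^2/n$. Since $V\preceq\Id$, we have $D\ge\sum_k\lambda_k/(1+\lambda_k)$, which gives the forward implication. Conversely, \eqref{eq:M} and \eqref{eq:DJM} give
\[
\tfrac23S\le M\le nw+\sum_k\log(1+\lambda_k/w)\qquad\text{for every }w>0 .
\]
Eigenvalues up to $w^2$ contribute at most $nw$ to the sum. As $\Lambda$ has trace $n$, the remaining $m=o(n)$ eigenvalues contribute at most $m\log(1+n/(mw))=o(n)$. Letting $w\to0$ finishes the argument.

For heterogeneous populations, we also obtain the rate of growth. Suppose that all $\sigma_i$ equal $\sigma$, and that $\Lambda$ is invariant under a transitive group of permutations, as for neurons on a ring. By uniqueness, all $v_i$ are equal, so
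\begin{equation}
v=\max\Big\{\sigma,\ \frac1n\sum_k\frac{\lambda_k}{\lambda_k+v}\Big\},
\qquad
J=\sum_k\log\Big(1+\frac{\lambda_k}v\Big).
\label{eq:spec}
\end{equation}
For the all-to-all correlation $\lambda\ge0$ of Ref.~\cite{MOB} and $\sigma=0$, this gives $v\asymp1/n+\sqrt{1-\lambda}$ and $\bar S\asymp\log(1+n)+n\sqrt{1-\lambda}$, uniformly in $n$ and $\lambda$.

Recordings from visual cortex motivate the study of power-law spectra \cite{Stringer}. If $\lambda_k\asymp nk^{-\alpha}$ with $\alpha>1$, the first sum in \eqref{eq:spec} is of order $\min\{n,(n/v)^{1/\alpha}\}$. It follows that $v\asymp\max\{\sigma,n^{(1-\alpha)/(1+\alpha)}\}$ and $J\asymp(n/v)^{1/\alpha}$. Under the assumptions of Theorem \ref{thm:gen},
\begin{equation}
\bar\I\asymp\min\big\{n^{2/(1+\alpha)},\ (n/\sigma)^{1/\alpha}\big\}.
\end{equation}
Thus common input can produce every entropy exponent between $0$ and $1$. In the setting of Theorem \ref{thm:DG}(b), the decoding error per neuron is $\varepsilon/n\asymp n^{-(\alpha-1)/(\alpha+1)}$. The same exponent arises in replica calculations for kernel classification with random data \cite{Cui}.

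\paragraph{Temporal correlations lead to a spectral formula for the entropy rate.}
Now let $i$ index time bins, with a stationary input and equal noise levels $\sigma$. The thresholds are drawn independently for each bin, and satisfy the assumptions of Theorem \ref{thm:gen}. Let $\hat\Lambda(\omega)$ be the density of the absolutely continuous part of the input spectrum with respect to $\dd\omega/2\pi$. We claim that the upper and lower limits of $\bar\I/n$ are both within constant factors of
\begin{equation}
j=\inf_{w>\sigma}\Big[w-\sigma+\int_{-\pi}^{\pi}\log\Big(1+\frac{\hat\Lambda(\omega)}w\Big)\frac{\dd\omega}{2\pi}\Big].
\label{eq:szego}
\end{equation}

By \eqref{eq:DJM}, it suffices to show that $M/n\to j$. Szeg\H{o}'s theorem \cite{Simon} states that $N^{-1}\log\det(\Id+\Lambda/w)$, evaluated on $N$ consecutive bins, converges to the integral in \eqref{eq:szego}. Constant variances in \eqref{eq:M} therefore give $\limsup M/n\le j$.

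For the other direction, take the optimal variances for $n$ bins and repeat them periodically. Any window of $N=kn$ bins lies within $k+1$ periods. By Fischer's inequality, its log-determinant \eqref{eq:J} is at most $(k+1)J$. Averaging the $\log v_i$ over the $n$ shifts replaces each variance by the geometric mean $w$, and by convexity the same bound holds. Letting $k\to\infty$ shows that the integral in \eqref{eq:szego} is at most $J/n$ for this $w$. Since $\sigma\le w\le\sum_iv_i/n$, we obtain $M/n\ge j$, which proves the claim.

\paragraph{A diverging specific heat requires a diverging eigenvalue.}
Finally, we turn to the specific heat at unit temperature, $c(\theta)=\Var[\log P(X)]/n$. Its divergence is often read as a sign of criticality, and strong common input is known to produce it \cite{MOB,Schwab,Nonnenmacher}. For the heterogeneous DG, we obtain a converse.

\begin{theorem}
For a heterogeneous DG with any $\Lambda$ and with $f_i\le B$, we have $\bar c\le3B\lambda_1$.
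\end{theorem}

\begin{proof}
Write $U_i=a_i\cdot y_1$, where the $a_i$ are unit vectors with Gram matrix $\Lambda$, and $y_t$ is a standard Brownian motion. For almost all thresholds, the hyperplanes $a_i\cdot y=\theta_i$ are distinct. The function $F=-\log P(X)$ of $y_1$ is constant on each of their finitely many cells. Across the $i$th hyperplane it jumps by $\Gamma_i=\logit G_i(\theta_i)$, where $G_i$ is the conditional cdf of $U_i$ given $X_{-i}$.

Let $\rho_i$ be the conditional density of $U_i$ at $\theta_i$ given $y_t$. Convolving the distributional gradient of $F$ with the Gaussian kernel gives
\[
\nabla\E[F|y_t]=\sum_i\chi_ia_i,\qquad\chi_i=\rho_i\,\E[\Gamma_i\,|\,y_t,U_i=\theta_i].
\]
By the It\^o isometry,
\[
\Var F=\int_0^1\E\,\chi^\top\Lambda\chi\,\dd t\le\lambda_1\sum_i\int_0^1\E\chi_i^2\,\dd t .
\]
We use Jensen's inequality in $\chi_i^2$, and bound one factor $\rho_i$ by $(2\pi(1-t))^{-1/2}$. This yields
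\[
\Var F\le\lambda_1\sqrt{2/\pi}\,\sum_i\phi(\theta_i)\,\E[\Gamma_i^2\,|\,U_i=\theta_i].
\]
The function $G_i$ does not depend on $\theta_i$. Averaging the $i$th term over $\theta_i$ therefore gives $\E[f_i(U_i)\logit^2G_i(U_i)]$. As $G_i(U_i)$ is uniform on $(0,1)$, this is at most $B\pi^2/3$. The claim follows from $\sqrt{2/\pi}\,\pi^2/3<3$.
\end{proof}

For all-to-all correlations, $\lambda_1=1+(n-1)\lambda$, so the bound has the linear growth found in Ref.~\cite{MOB}. If the input spectrum stays bounded, no tuning of the correlations can make $\bar c$ diverge, even when $\Lambda$ is singular.

\paragraph{Conclusions}
We showed that the entropy of a heterogeneous threshold population is given, up to constants, by a single determinant built from the second-order statistics of its input. This holds for every correlation matrix, every population size and every log-concave input, and it extends to the information carried by noisy neurons. For the order of magnitude of the entropy, it provides the extension to heterogeneous and temporal correlations asked for in Ref.~\cite{MOB}. The constants are not optimal. For exceptional thresholds, such as exactly equal ones, our bounds decide whether the entropy is extensive, but its precise order in the subextensive case remains open.

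\end{document}
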